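# Sequence Form and Better–Reply Dynamics: Emergence of Logit Equilibrium in Games with Many Types

Claude

*Autonomous unpublished manuscript*

## Abstract

The replicator and logit dynamics of an extensive–form game can be rewritten in the sequence form, which is exponentially smaller than the normal form. Gatti and Restelli asked what can be done for the Brown–von Neumann–Nash (BNN) and Smith dynamics. We show that these noise–free dynamics produce logit behavior when every player has many types (initial information sets), each of small weight. In every such game with perfect recall, whatever the payoffs, the normal–form BNN dynamic is at an approximate logit equilibrium during all but an exponentially small fraction of any long enough horizon. The precisions are endogenous and may depend on the player and on time. Under the Smith dynamic, on time average, almost all of each population belongs to payoff classes that play approximate logit responses. In two–player constant–sum games with many types, uniform start and unit speed, both dynamics are at every time $t$ at an approximate equilibrium of the sequence–form game in which relative entropy is limited to $\log(1+t)$. Finally, an example shows that logit equilibrium cannot be replaced by Nash equilibrium in the general result.

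## Introduction

Evolutionary dynamics describe populations that revise their strategies by simple rules, and they are standard models of multi–agent learning (Sandholm 2010; Bloembergen et al. 2015). The first thing one wants to know about a dynamic is where it spends its time. The BNN dynamic (Brown and von Neumann 1950) and the Smith dynamic (Smith 1984) approach the Nash equilibria in zero–sum and potential games. In general games they can cycle, and convergence to Nash equilibrium faces broad impossibility results (Hart and Mas–Colell 2003).

Extensive–form games add a second obstacle, since the normal form has exponentially many plans. Gatti, Panozzo, and Restelli (2013) removed it for the replicator dynamic by means of the sequence form, and Gatti and Restelli (2016) did so for the logit dynamic. Farina et al. (2022) obtained a related compression of multiplicative weights. Gatti and Restelli conjectured that not every dynamic has an exact compression, and singled out BNN and Smith as the cases to understand. Zhang and Stella (2026) run BNN separately at each information set, which gives a different dynamic. We know of no description of how the normal–form BNN and Smith dynamics behave in a large tree with general payoffs.

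Our description uses logit equilibrium (McKelvey and Palfrey 1995; Rogers, Palfrey, and Camerer 2009). Logit behavior is usually derived from noise (Anderson, Goeree, and Holt 2004), from entropy costs or constraints (Mattsson and Weibull 2002; Foley 2020), or from axioms (Sandomirskiy et al. 2026). Our starting point is the Gibbs conditioning principle (Csiszár 1984). Yang et al. (2024) prove a result of this kind for best–of–$N$ sampling against a *fixed* additive reward, and Barrat and Mézard (1995) study downhill random search in a fixed landscape. In a game the rewards move and may cycle, so static results do not say whether a population ever catches up with them.

**Original contributions** We consider games with many types of small weight and prove the following.

- BNN always moves toward an approximate logit response (Theorem 6).
- For arbitrary payoffs, BNN spends all but an exponentially small fraction of a long horizon at approximate logit equilibria. With two players of equal speed, these are approximate equilibria under a *common* entropy constraint (Theorem 8).
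- Under Smith, the logit property holds on time average for almost all of each population, payoff class by payoff class (Theorem 11). When types are independent payoff–irrelevant signals, it holds for individuals in finite populations (Theorem 12).
- In two–player constant–sum games with uniform start, the constraint is known explicitly at all times and is the same for BNN and Smith (Theorem 13).
- BNN can stay forever away from both uniform play and Nash equilibrium (Theorem 16).

These results are approximate, with errors that vanish as types become numerous, and they do not address exact compression. They show that the large number of plans is itself what makes the dynamics describable in the sequence form.

## Game theoretical preliminaries

**Games and strategies** We consider finite extensive–form games with perfect recall, chance moves, a set $N$ of players, and utilities in $[0,1]$. Information sets with a single action are removed, and every player keeps at least one information set. Let $P_i$ be the set of plans of player $i$ in the reduced normal form, $\nu_i$ the uniform distribution on $P_i$, and $\ell_i=\log|P_i|$. Logarithms are natural.

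Let $X_i$ be the polytope of sequence–form strategies (von Stengel 1996), $q_h$ the sequence leading to information set $h$, and $q_h|a$ its extension by action $a$. A distribution $\pi_i$ on $P_i$ is *realization equivalent* to $x_i\in X_i$ if each $x_i(q)$ is the probability that the plan contains all the actions of $q$. When discussing one player we drop the index $i$. We then write $u(p)$ and $u(z)$ for the utility of $p\in P$ and $z\in X$ against the current strategies of the others.

**Types** A *type* of a player is one of her information sets $h$ with $q_h$ empty. By perfect recall $P=\prod_hP_h$, where $P_h$ is the set of plans for the part of the tree starting at type $h$. The probability $r_h$ of reaching $h$ does not depend on her plan, and a play meets at most one of her types. Hence

$$u(p)=u_0+\sum_hv_h(p_h),\qquad 0\le v_h\le r_h,\qquad \sum_hr_h\le1. \tag{1}$$

**Definition 1.** *A game has* grain $\delta\in(0,1]$ *if every type $h$ of every player $i$ satisfies $\log|P_h|\le\delta\ell_i$, and $r_h\le\delta$ under every strategy profile.*

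In particular $\delta\ell_i\ge\log2$. The tree that follows a type may have any size and depth.

**Example 2.** *A Bayesian game in which each player has $n$ equally likely types, all with the same number of actions, has grain $1/n$ however the types are correlated. Given any game $G$, its* replica *$G^n$ is obtained by first giving each player an independent, private, payoff–irrelevant signal, uniform on $\{1,\dots,n\}$. It also has grain $1/n$. We write $\bar x_i$ for the strategy of $G$ obtained by averaging a strategy $x_i$ of $G^n$ over the signal. Utilities depend only on these averages.*

**Information cost** Let $K(x)$ be the minimum of $\mathrm{KL}(\pi\|\nu)$ over all $\pi$ realization equivalent to $x$. By the chain rule for entropy, the minimum is attained by the distribution $\pi^x$ that draws actions independently from the behavioral strategy of $x$. Thus

$$K(x)=\ell+\sum_{h}\sum_{a}x(q_h|a)\log\frac{x(q_h|a)}{x(q_h)}, \tag{2}$$

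where $h$ ranges over all the information sets of the player. This is the dilated entropy, whose link with the normal form is known (Ling, Fang, and Kolter 2018; Bai et al. 2022). It has linearly many terms. It is continuous and convex, takes values in $[0,\ell]$, and vanishes only at uniform play.

**Logit equilibria** For $\eta\in(0,\infty]$, the *logit response* is the strategy realization equivalent to $\pi_\eta(p)\propto e^{u(p)/\eta}$. For $\eta=0$ it is any best response. In a *logit equilibrium* each player uses a logit response, with her own $\eta_i\in[0,\infty]$. To define the approximate notion, put

$$D(\theta,k)=\max_{z\in X}\ \min\Big\{u(z)-\theta,\ \frac{k-K(z)}{\ell}\Big\}.$$

**Definition 3.** *Strategy $x$ is* $\varepsilon$–optimal at budget $k$ *if $K(x)\le k$ and $D(u(x),k)\le\varepsilon$. It is an* $\varepsilon$–logit response *if this holds for some $k$, or equivalently for $k=K(x)$. A profile of $\varepsilon$–logit responses is an* $\varepsilon$–logit equilibrium.

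Thus no strategy of cost below $k-\varepsilon\ell$ gains more than $\varepsilon$. The next lemma justifies the names.

**Lemma 4.** *(i) The $0$–logit responses are exactly the logit responses. (ii) For $\varepsilon\le1/4$, an $\varepsilon$–logit response $x$ is a $3\sqrt\varepsilon$–best response or satisfies $\mathrm{KL}(\pi^x\|\pi_\eta)\le\sqrt\varepsilon\,\ell$ for some $\eta\in(0,\infty]$. (iii) A strategy is $0$–optimal at budget $k$ if and only if it maximizes $u$ on $\{K\le k\}$.*

*Proof.* By the minimax theorem, $D(u(x),K(x))\le\varepsilon$ if and only if, for some $\lambda\in[0,1]$, $x$ is within $\varepsilon$ of maximizing $(1-\lambda)u-\lambda K/\ell$. For $\lambda>0$ the shortfall equals $(\lambda/\ell)\mathrm{KL}(\pi^x\|\pi_\eta)$, with $\eta=\lambda/((1-\lambda)\ell)$. This gives (i), and (ii) when $\lambda>\sqrt\varepsilon$. When $\lambda\le\sqrt\varepsilon$, the regret of $x$ is at most $(\varepsilon+\lambda)/(1-\lambda)\le3\sqrt\varepsilon$.

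Claim (iii) is trivial for $k=0$. For $k>0$, mixing with uniform play shows that $\{K<k\}$ is dense in $\{K\le k\}$. □

We denote by $\mathcal E(k)$ the set of Nash equilibria of the sequence–form game in which every player $i$ is restricted to $\{K_i\le k\}$. By Lemma 4, it consists of logit equilibria.

**Evolutionary dynamics** Fix a nondecreasing Lipschitz function $\varphi:[-1,1]\to[0,1]$ with $\varphi(r)>0$ exactly when $r>0$, and let $\psi(r)=\int_0^r\varphi$. At rate $c_i>0$, an agent of population $i$ who uses plan $p$ draws a uniformly random plan $p'$. She adopts it with probability $\varphi(u(p')-\theta(p))$. The dynamic is

- of *BNN type* (excess payoff) if $\theta(p)$ is the population average $\bar u$;
- of *Smith type* (pairwise comparison) if $\theta(p)=u(p)$.

The BNN and Smith dynamics themselves have $\varphi(r)=\max\{r,0\}$. Their textbook equations use $c_i=|P_i|$, while $c_i=1$ measures time in plans examined per agent.

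With expectations over $p\sim\nu$, define

$$R(\theta)=\mathbb E\,\varphi(u(p)-\theta),\qquad g(\theta)=\mathbb E\big[(u(p)-\theta)\,\varphi(u(p)-\theta)\big],\qquad \gamma(\theta)=\mathbb E\,\psi(u(p)-\theta).$$

Then $0\le\gamma\le g\le R\le1$, and the normal–form dynamic is

$$\dot\pi(p)=c\Big[\nu(p)\sum_{p'}\pi(p')\,\varphi\big(u(p)-\theta(p')\big)-\pi(p)R(\theta(p))\Big]. \tag{3}$$

We write $x(t)$ for the sequence–form profile realization equivalent to $\pi(t)$.

**Standing assumption** The game has grain $\delta$, the accuracy satisfies $12\sqrt\delta\le\varepsilon\le1$, and

$$\alpha=\frac{2^{-\varepsilon/(2\delta)}}{\psi(\varepsilon/2)}.$$

For BNN and Smith in the games of Example 2, $\alpha=8\varepsilon^{-2}2^{-\varepsilon n/2}$. We have not optimized constants.

## BNN dynamic

### Sequence–form equation

For a dynamic of BNN type, summing (3) over the plans that contain a sequence gives

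$$\dot x=c\,R(\bar u)\,(b-x). \tag{4}$$

Here $b$ is realization equivalent to the distribution $\nu(p)\varphi(u(p)-\bar u)/R(\bar u)$, and $\dot x=0$ if $R(\bar u)=0$. The sequence–form logit dynamic of Gatti and Restelli (2016) has the same shape, with a logit response in place of $b$. We compare the two through the following lemma, a nonasymptotic form of the change–of–measure argument of large deviations.

**Lemma 5.** *Let $\theta\in[0,1]$. If $D(\theta,k)>\varepsilon$, then $\gamma(\theta)e^k\ge1/\alpha$.*

*Proof.* Take $z$ with $u(z)\ge\theta+\varepsilon$ and $K(z)\le k-\varepsilon\ell$, and draw $p\sim\pi^z$. The components $p_h$ are independent, so (1) gives $\operatorname{Var}u(p)\le\sum_hr_h^2/4\le\delta/4$.

Let $m=|P_h|\ge2$, and let $Y\ge0$ be minus the logarithm of the probability of $p_h$. Then $\Pr(Y>\log m+s)\le e^{-s}$ for $s\ge0$. So $|Y-\frac12\log m|$ is stochastically dominated by $\frac12\log m$ plus a standard exponential variable, and

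$$\operatorname{Var}Y\le\tfrac14\log^2m+\log m+2\le6\log^2m.$$

Summing over types, $\log(\pi^z(p)/\nu(p))$ has variance at most $6\delta\ell^2$. Its mean is $K(z)$.

Let $B$ be the set of plans such that

$$u(p)\ge u(z)-\sqrt\delta\qquad\text{and}\qquad\log\frac{\pi^z(p)}{\nu(p)}\le K(z)+5\sqrt\delta\,\ell.$$

Chebyshev's inequality gives $\pi^z(B)\ge1-\frac14-\frac6{25}>\frac12$. Since $\sqrt\delta\,\ell\ge\log2$,

$$\nu(B)\ge e^{-K(z)-6\sqrt\delta\,\ell}\ge e^{-k+\varepsilon\ell/2}\ge e^{-k}\,2^{\varepsilon/(2\delta)}.$$

Every plan in $B$ earns at least $\theta+\varepsilon/2$, so $\gamma(\theta)\ge\psi(\varepsilon/2)\nu(B)$. □

**Theorem 6.** *If $\alpha<1$, then at every state with $R(\bar u)>0$ the target $b$ in (4) is an $\varepsilon$–logit response.*

*Proof.* Put $k=-\log R(\bar u)$. The distribution defining $b$ has density at most $e^k$ with respect to $\nu$, so $K(b)\le k$. Also $u(b)\ge\bar u$. If $D(u(b),k)>\varepsilon$, then $D(\bar u,k)>\varepsilon$. Lemma 5 would give $1\ge\gamma(\bar u)/R(\bar u)\ge1/\alpha$, a contradiction. □

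### Long–run behavior

Theorem 6 does not say that the state is near its target, and the logit dynamic itself can cycle. The further ingredient is that agents enter plan $p$ at rate at most $c\nu(p)$. A population can therefore stay concentrated on a fraction $e^{-k}$ of the plans only if its agents leave at rate about $ce^{-k}$ or less. By Lemma 5, this forces near–optimality at budget $k$. Relations between occupation probabilities and exit rates are studied for stationary Markov chains by Calvert and Randall (2024). We need an inequality that holds however the payoffs move.

Define

$$\Phi=\sum_p\frac{\pi(p)^2}{\nu(p)},\qquad Z=\sum_p\frac{\pi(p)^2}{\nu(p)}R(\theta(p)),\qquad s(t)=\max_{i\in N}\frac{\Phi_i(t)}{c_i}.$$

**Lemma 7.** *For dynamics of either type, $K(x)\le\log\Phi$ and $\dot\Phi\le2c(1-Z)$. Hence $\int_0^TZ\,dt\le\frac32T$ whenever $T\ge s(0)$.*

*Proof.* Jensen's inequality gives $K(x)\le\mathrm{KL}(\pi\|\nu)\le\log\Phi$. By (3), $\dot\pi(p)\le c\,[\nu(p)-\pi(p)R(\theta(p))]$. Multiplying by $2\pi(p)/\nu(p)$ and summing gives the second claim. Integrating it yields $\int_0^TZ\,dt\le T+\Phi(0)/(2c)$. □

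Note that $s(0)=1$ for a uniform start with unit speeds. With the textbook speeds, $s(0)\le1$ for every start. We can now state the main result.

**Theorem 8.** *Consider any game of grain $\delta$ under a dynamic of BNN type, any initial state, and any $T\ge s(0)$.*

*(a) Outside a fraction $2|N|\alpha$ of $[0,T]$, the profile $x(t)$ is an $\varepsilon$–logit equilibrium.*

*(b) If there are two players, then outside a fraction $12\alpha$ of $[0,T]$ each $x_i(t)$ is $\varepsilon$–optimal at budget $\log(c_is(t))$. In particular, players of equal speed have the same budget.*

*Proof.* Write $R_i$ and $g_i$ for the values at $\bar u_i$, so that $Z_i=R_i\Phi_i$.

(a) If $x_i(t)$ is not an $\varepsilon$–logit response, then $D_i(\bar u_i,\log\Phi_i)>\varepsilon$. Lemma 5 then gives $Z_i\ge1/\alpha$. By Lemma 7, such times have measure at most $\frac32\alpha T$. Sum over the players.

(b) By (4), the motion of player 1 raises $\bar u_1$ at rate $c_1g_1$. The motion of player 2 changes $\bar u_1$ at rate at most $c_2R_2$. Put $W=(\frac32-\bar u_1)\Phi_2/c_2\ge0$. Lemma 7 gives

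$$\dot W\le(3-2\bar u_1)(1-R_2\Phi_2)-\frac{\Phi_2}{c_2}(c_1g_1-c_2R_2)\le3-c_1g_1\frac{\Phi_2}{c_2},$$

because $1\le3-2\bar u_1\le3$. Hence

$$\int_0^Tc_1g_1\frac{\Phi_2}{c_2}\,dt\le3T+W(0)\le\tfrac92T.$$

Also $\int_0^Tg_1\Phi_1\,dt\le\int_0^TZ_1\,dt\le\frac32T$. Adding the two bounds gives $\int_0^Tg_1c_1s\,dt\le6T$.

At all times $K_1(x_1)\le\log\Phi_1\le\log(c_1s)$. If $x_1$ is not $\varepsilon$–optimal at this budget, Lemma 5 gives $g_1c_1s\ge1/\alpha$. Such times have measure at most $6\alpha T$. The same holds for player 2. □

For replicas, the conclusion becomes closeness to exact equilibria of the original game.

**Corollary 9.** *Fix any game $G$ and an open set $O$ containing its logit equilibria. There is $a>0$ such that, for all large $n$, a dynamic of BNN type in $G^n$ has $\bar x(t)\in O$ outside a fraction $e^{-an}$ of $[0,T]$, for every start and every $T\ge s(0)$. For two players of equal speed, it suffices that $O$ contains $\bigcup_{k\ge0}\mathcal E(k)$.*

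*Proof.* By (2) and convexity, the cost of $x_i$ in $G^n$ is at least $nK_i(\bar x_i)$. A strategy $z$ of $G$, used after every signal, costs exactly $nK_i(z)$. Replication also multiplies $\ell_i$ by $n$. Therefore

$$x_i\text{ is }\varepsilon\text{–optimal at budget }k\text{ in }G^n\ \Longrightarrow\ \bar x_i\text{ is }\varepsilon\text{–optimal at budget }k/n\text{ in }G. \tag{5}$$

In $G$, any budget above $\max_i\ell_i$ can be lowered to that value. The functions $K_i$ and $D_i$ are continuous in the profile and the budget. By compactness, there is a fixed $\varepsilon>0$ for which the profiles supplied by Theorem 8 and (5) lie in $O$. For this $\varepsilon$, $\alpha$ is exponentially small in $n$. □

The replicator dynamic does not have this property.

**Example 10.** *Let $G$ be rock–paper–scissors. A nonuniform logit response to a nonuniform strategy earns more than the value. So in every logit equilibrium some player is uniform. From a symmetric, interior, nonuniform start, the replicator dynamic follows a closed orbit on which neither player is uniform. Started from independent copies of that state, the replicator dynamic of $G^n$ follows the same orbit $n$ times more slowly. It stays at a fixed distance from the logit equilibria for every $n$.*

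## Smith dynamic

### Continuum populations

Under a dynamic of Smith type, agents with different payoffs revise at different rates, so we group them by payoff. At each time, the *payoff classes* of a population are the sets

$$B_m=\{p:m\varepsilon\le u(p)<(m+1)\varepsilon\},\qquad m=0,1,\dots$$

Let $w_m=\pi(B_m)$. For $w_m>0$, let $x^m$ be realization equivalent to $\pi(\cdot\mid B_m)$. Then $x=\sum_mw_mx^m$.

**Theorem 11.** *Consider any game of grain $\delta$ under a dynamic of Smith type, any initial state, and any $T\ge s(0)$. For a given player, let $\beta(t)$ be the total mass of the classes for which $x^m$ is not a $2\varepsilon$–logit response. Then*

$$\frac1T\int_0^T\beta(t)\,dt\le\sqrt{3\alpha/\varepsilon}.$$

*Proof.* Consider such a class. Since $u(x^m)\ge m\varepsilon$, we have $(m+1)\varepsilon<1$ and $D((m+1)\varepsilon,K(x^m))>\varepsilon$. Lemma 5 and Jensen's inequality give

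$$\frac1\alpha\le R((m+1)\varepsilon)\,e^{K(x^m)}\le\frac{R((m+1)\varepsilon)}{w_m^2}\sum_{p\in B_m}\frac{\pi(p)^2}{\nu(p)}.$$

As $R$ is nonincreasing,

$$w_m^2\le\alpha\sum_{p\in B_m}\frac{\pi(p)^2}{\nu(p)}R(u(p)).$$

There are at most $2/\varepsilon$ nonempty classes, so the Cauchy–Schwarz inequality gives $\beta^2\le2\alpha Z/\varepsilon$. By Lemma 7, the time average of $\beta^2$ is at most $3\alpha/\varepsilon$. A second use of Cauchy–Schwarz gives the claim. □

### Finite populations

The effect does not need a continuum of agents. Let each population of $G^n$ have any finite, positive number of agents, who follow the Smith–type rule with independent Poisson clocks. Utilities are computed against the current average strategies of the other populations. With one agent per player, this is a variant of the random better–reply process of Friedman and Mezzetti (2001).

**Theorem 12.** *Let $G$ be any game and let $P_i$ be its sets of plans. Suppose that the agents in $G^n$ start from uniformly random plans, and let $T\ge1/c_i$. Consider an agent of population $i$. The expected fraction of $[0,T]$ during which her plan, averaged over the signal, is not an $\varepsilon$–logit response in $G$ is at most $2(n+1)^{|P_i|}\alpha$, where $\alpha=2^{-\varepsilon n/2}/\psi(\varepsilon/2)$.*

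*Proof.* Her plan is a tuple $p\in P_i^n$. Let $\hat p$ be its empirical distribution on $P_i$, and put $W(p)=\exp(n\,\mathrm{KL}(\hat p\|\nu_i))$.

There are at most $C=(n+1)^{|P_i|}$ empirical distributions. A uniformly random tuple has empirical distribution $\hat p$ with probability at most $1/W(p)$ (Cover and Thomas 2006, Section 11.1). So the mean of $W$ over uniform tuples is at most $C$. The generator of the Markov chain, applied to $W$, is therefore at most $c_i[C-R(u(p))W(p)]$. Dynkin's formula gives

$$\mathbb E\int_0^TR(u(p))W(p)\,dt\le CT+C/c_i\le2CT.$$

The averaged plan is realization equivalent to $\hat p$, so its cost in $G$ is at most $\frac1n\log W(p)$. Suppose that it is not an $\varepsilon$–logit response. Using the witnessing strategy after every signal shows that $D(u(p),\log W(p))>\varepsilon$ in $G^n$. Lemma 5 then gives $R(u(p))W(p)\ge1/\alpha$, and the bound follows. □

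## The information budget

### Constant–sum and common–payoff games

The previous results do not identify the budget. In two classes of games it is

$$k_i(t)=\log(1+c_it), \tag{6}$$

regardless of the payoffs, of $\varphi$, and of the type of dynamic. The proof uses the Lyapunov functions of Brown and von Neumann (1950) and Smith (1984), in the general form given by Hofbauer and Sandholm (2009).

**Theorem 13.** *In a game of grain $\delta$, let each population start from $\nu_i$ and follow a dynamic of either type.*

*(a) If the game is two–player constant–sum and $\alpha<1/5$, then $x_i(t)$ is $\varepsilon$–optimal at budget $k_i(t)$ for both players and all $t\ge0$. For BNN and Smith one can take $\varepsilon=12\sqrt\delta$.*

*(b) If all the players have the same utility, then for every $T>0$ all the $x_i(t)$ are $\varepsilon$–optimal at the budgets $k_i(t)$ outside a fraction $2|N|\alpha$ of $[0,T]$.*

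*Proof.* By (3), $\pi(p)\le(1+ct)\nu(p)$, so $K(x(t))\le k(t)$. Put $\Gamma=\sum_p\pi(p)\gamma(\theta(p))\le1$. Since $\gamma$ is convex, $\gamma(\bar u)\le\Gamma$. By Lemma 5, $\varepsilon$–optimality can fail only when

$$(1+ct)\,\Gamma\ge1/\alpha. \tag{7}$$

(a) Let $A=\sum_p\dot\pi(p)\dot u(p)$. For the BNN type, $\dot{\bar u}=\sum_p\pi(p)\dot u(p)+cg(\bar u)$. Differentiating $\Gamma$ and using (3) gives

$$c\dot\Gamma=A-c^2R(\bar u)g(\bar u)\le A-(c\Gamma)^2. \tag{8}$$

For the Smith type, differentiation gives

$$c\dot\Gamma=A-c^2\sum_p\pi(p)\,\mathbb E\big[\varphi(d)\big(\psi(d')-\psi(d'-d)\big)\big],$$

where $d$ and $d'$ are independent copies of $u(p')-u(p)$ with $p'\sim\nu$. The integrand is nonnegative. When $d\ge d'$ it equals $\varphi(d)\psi(d')\ge\psi(d)\psi(d')$. By symmetry, its expectation is at least $\frac12\gamma(u(p))^2$. With Jensen's inequality, both types therefore satisfy

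$$c\dot\Gamma\le A-\tfrac12(c\Gamma)^2.$$

Now $A_i=\sum_{p_1,p_2}\dot\pi_1(p_1)\dot\pi_2(p_2)u_i(p_1,p_2)$. Since the game is constant–sum, $A_1+A_2=0$. Thus $V=c_1\Gamma_1+c_2\Gamma_2$ satisfies $\dot V\le-V^2/4$, and $V(t)\le4/t$. It follows that $(1+c_it)\Gamma_i\le5$, which excludes (7). For BNN and Smith with $\varepsilon=12\sqrt\delta$, we have $\alpha=2^{-6/\sqrt\delta}/(18\delta)<1/5$.

(b) The common utility grows at rate $\sum_ic_i\sum_p\pi_i(p)g_i(\theta(p))\ge\sum_ic_i\Gamma_i$. Hence $\int_0^Tc_i\Gamma_i\,dt\le1$, and $\int_0^T(1+c_it)\Gamma_i\,dt\le2T$. So (7) holds for player $i$ on a set of measure at most $2\alpha T$. □

In case (a), the state at any time approximately solves a convex–concave saddle–point problem whose size is linear in the game tree. For replicas this determines the exponential order of the time needed to approach Nash equilibrium.

**Corollary 14.** *Let $G$ be two–player constant–sum, and put*

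$$\kappa^*=\max_{i}\ \min\{K_i(z):z\text{ is a maximin strategy of player }i\}.$$

*Run a dynamic of either type in $G^n$, with uniform start and unit speeds, and let $n\to\infty$.*

*(a) If $\frac1n\log(1+t_n)\to\kappa\in[0,\infty]$, every limit point of $\bar x(t_n)$ lies in $\mathcal E(\kappa)$.*

*(b) If $\kappa<\kappa^*$, then $\bar x(t)$ stays bounded away from the Nash equilibria for $t\le e^{\kappa n}$. If $\kappa>\kappa^*$, its distance from them tends to zero uniformly for $t\ge e^{\kappa n}$.*

*Proof.* Claim (a) follows from Theorem 13, from (5), and from continuity, because every fixed $\varepsilon\in(0,1]$ is admissible for large $n$. The first part of (b) follows from $K_i(\bar x_i(t))\le\frac1n\log(1+t)$.

For the second part, by (a) it suffices to show that $\mathcal E(\kappa)$ contains only Nash equilibria when $\kappa>\kappa^*$. Take a Nash equilibrium $(z_1,z_2)$ with both costs below $\kappa$, and any $(x_1,x_2)\in\mathcal E(\kappa)$. Saddle points are interchangeable, so $(x_1,z_2)\in\mathcal E(\kappa)$. The constraint on $z_2$ is slack, so $z_2$ is an unrestricted best response to $x_1$. Hence $x_1$ guarantees the value of $G$. The same holds for $x_2$. □

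So BNN and Smith are asymptotically realization equivalent, after averaging over the signal, at every time scale for which $\mathcal E(\kappa)$ is a single point.

**Example 15.** *Two players simultaneously choose heads or tails. Player 1 receives $1/4$ for two heads, $1$ for two tails, and $0$ otherwise. Player 2 receives the complement to $1$. In the Nash equilibrium both choose heads with probability $4/5$, so $\kappa^*\approx0.193$.*

*Budget $\kappa$ restricts the probability of heads to an interval $[1-r,r]$. For $r<4/5$, the only restricted equilibrium is $(1-r,r)$. Thus, for large $n$, both dynamics first carry player 1 away from her equilibrium strategy, from $1/2$ toward $1/5$. She moves to $4/5$ at time $e^{(\kappa^*+o(1))n}$.*

### A game in which the precision stays bounded

One might suspect that logit behavior is always a long transient on the way to Nash equilibrium. We show that it can be permanent. Dominated strategies are known to survive under BNN in some cyclic games (Berger and Hofbauer 2006; Hofbauer and Sandholm 2011). Here a cyclic game played with vanishing probability keeps dominated actions alive throughout the tree.

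Let $L=10^6$. Chance publicly draws $j=0$ with probability $2L/(n+2L)$, and each $j\in\{1,\dots,n\}$ with probability $1/(n+2L)$. Two players then move simultaneously.

- If $j\ge1$, each chooses between a *good* action, worth $1$ to herself, and a *bad* action, worth $0$.
- If $j=0$, each chooses a vertex of a regular hexagon inscribed in the unit circle. Vertex $a$ against vertex $a'$ earns $(1+\langle a,Ma'\rangle)/2$, where $M$ is the rotation by $45^\circ$.

This game has grain $O(1/n)$. Both populations start with the same fixed vertex at $j=0$ and with uniform play elsewhere.

**Theorem 16.** *There is $\xi>1/2$ such that, for all large $n$, the BNN dynamic with equal speeds from this start has the following properties. The expected fraction of good actions is below $3/4$ at all times, and it is at least $\xi$ from some time on. In particular, each player always has regret at least $1/5$.*

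*Proof.* By uniqueness of solutions, the two populations remain equal. Describe a plan by its vertex $a$ and its number $S$ of good actions. Let $z$ and $y$ be their population means, and put $v=LMz$. Up to a constant factor, which only rescales time, the excess payoff is

$$\Delta=S-s_a,\qquad s_a=y-\langle v,a-z\rangle,\qquad |s_a-y|\le2L.$$

Under $\nu$, the vertex is uniform and $S$ is an independent binomial variable. Put

$$F_0(s)=\Pr(S>s),\qquad F_1(s)=\int_s^\infty F_0,\qquad F_2(s)=\int_s^\infty F_1.$$

Then $R=\mathbb E\Delta_+$ and $\Gamma=\frac12\mathbb E\Delta_+^2$ are the averages of $F_1(s_a)$ and $F_2(s_a)$ over the vertices. Let $b$ be the mean vertex under the weights $F_1(s_a)$.

We work up to the first time, if any, at which $y=3n/4$, so that $R>0$. A prime denotes $R^{-1}d/dt$. Equation (4) and the identity in (8), with $g=2\Gamma$ and $A=L|\dot z|^2/\sqrt2$, give

$$z'=b-z,\qquad(\log\Gamma)'=\frac{L}{\sqrt2}\,\frac R\Gamma\,|b-z|^2-2. \tag{9}$$

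*Step 1: geometry.* The weights increase with $\langle v,a\rangle$. Pairing vertices by reflection shows that $b$ lies weakly on the same side as $v$ of every symmetry axis of the hexagon. Adjacent axes are $30^\circ$ apart. So, unless $b=0$, the angle between $b$ and $z$ lies between $15^\circ$ and $75^\circ$. Since $\sin15^\circ>1/4$,

$$|b-z|\ge\frac{|b|}4,\qquad(\log|z|)'\ge\frac{|b|}{4|z|}-1. \tag{10}$$

In particular $z$ never vanishes.

*Step 2: binomial tails.* We use three standard facts. The ratio $F_0(s+1)/F_0(s)$ is nonincreasing for $s<n$. For fixed $\zeta\in(\frac12,1)$ and $s=\zeta n+O(1)$, this ratio tends to $(1-\zeta)/\zeta$. For the same $s$, $F_0(s)=e^{-nI(\zeta)+o(n)}$, where

$$I(\zeta)=\zeta\log(2\zeta)+(1-\zeta)\log(2-2\zeta).$$

Let $n$ be large. For $s\le\frac34n+2L+1$ the ratio is at least $1/4$. In that range $F_1\ge F_0/4$, so $\log F_1$ has slope at least $-4$. It follows that $F_2(s_a)\ge F_1(s_a+1)\ge e^{-4}F_1(s_a)$. It also follows that the weights of $a$ and $-a$ are within a factor $e^{8|v|}$ of each other. Hence

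$$R/\Gamma\le e^4,\qquad|b|\le8|v|=8L|z|. \tag{11}$$

For $s\ge0.7n-2L$ the ratio is at most $1/2$. In that range $F_1\le2F_0$ and $F_2\le2F_1$, and $\log F_1$ has slope at most $-1/2$. Each pair $\pm a$ contributes nonnegatively to $\langle b,v\rangle$. The vertex maximizing $\langle v,a\rangle$ has $\langle v,a\rangle\ge|v|/2$ and at least a sixth of the total weight. Therefore, when $y\ge0.7n$,

$$R/\Gamma\ge\frac12,\qquad|b|\ge\frac{1-e^{-|v|/2}}{12}\ge\frac{\min\{1,L|z|\}}{36}. \tag{12}$$

The same comparisons give $\Gamma=e^{-nI(\zeta)+o(n)}$ when $y=\zeta n$ with $\zeta\in\{0.7,0.75\}$.

*Step 3: the oscillation cannot become too small.* By (9) and (11), there is $r\in(0,1)$, independent of $n$, such that $(\log\Gamma)'\le-1$ whenever $|z|\le r$. By (10), $|z|/\Gamma$ is then nondecreasing. When $|z|\ge r$, as at time zero, we have $|z|/\Gamma\ge r/n^2$, because $\Gamma\le n^2$. So at all times considered,

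$$|z|\ge r\,\Gamma/n^2. \tag{13}$$

*Step 4: upper bound.* When $y\ge0.7n$, (9), (10) and (12) give

$$\big(\log(\Gamma^2|z|)\big)'\ge\frac{L|b|^2}{16\sqrt2}+\frac{|b|}{4|z|}-5>0.$$

Indeed, the first term exceeds $5$ if $L|z|\ge1$, and the second does otherwise.

Suppose that $y$ first reaches $3n/4$ at time $t_2$. Let $t_1$ be the last earlier time with $y=0.7n$. Using $|z|\le1$ and (13),

$$\Gamma(t_2)^2\ge\Gamma(t_1)^2|z(t_1)|\ge r\,\Gamma(t_1)^3/n^2.$$

Thus $2I(0.75)\le3I(0.7)+o(1)$. This is false for large $n$, since $2I(0.75)>0.26$ and $3I(0.7)<0.25$. So $y<3n/4$ forever. The regret is at least $(n-y)/(n+2L)\ge1/5$.

*Step 5: lower bound.* Choose $\xi\in(\frac12,0.7)$ with $((1-\xi)/\xi)^{6L}>1/2$. For large $n$ and $s\le\xi n+2L$,

$$F_1(s)\ge6L\,F_0(s+6L)\ge3L\,F_0(s).$$

Cauchy–Schwarz gives $F_1^2\le2F_0F_2$, so $2F_2\ge3LF_1$ in this range. Whenever $y\le\xi n$, it follows that

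$$\dot y=\mathbb E[\Delta_+(S-y)]=2\Gamma-R\langle v,b-z\rangle\ge LR\ge L\,F_1(\xi n+2L)>0.$$

Hence $y$ passes $\xi n$ in finite time and never falls below it again. □

The budget thus grows like $\log t$ in some games and stalls in others.

**Question 17.** *Fix a generic two–player game $G$. Which equilibria in $\bigcup_k\mathcal E(k)$ does BNN select in $G^n$ in the long run, as $n\to\infty$?*

We have not settled this. A natural guess is that the dynamic follows the branch that starts at uniform play until the branch loses stability. That would resemble the selection rule that Compte (2023) defines for logit responses of gradually increasing precision.

## Conclusions and future work

The normal–form BNN and Smith dynamics contain no noise parameter, and their only rest points are Nash equilibria. We have shown that, in games with many types of small weight, they nevertheless produce approximate logit behavior most of the time, whatever the payoffs. For BNN this holds for the population as a whole, and for Smith it holds class by class. In two–player constant–sum games with many types and a uniform start, the two dynamics approximately solve the same entropy–constrained sequence–form game at every time. The sequence–form description of logit behavior therefore also applies to two dynamics that seemed unrelated to it.

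Besides Question 17, two problems remain. We do not know whether the mixture over payoff classes in Theorem 11 is necessary, or whether a single logit response suffices. We also do not know the right statement for trees in which a few early decisions carry much of the weight, so that the grain is not small.
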